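# Gaussian Privacy of Noisy Covariance Matrices: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo et al. (arXiv:2507.19116) add Gaussian noise to an $n\times p$ data matrix and study the covariance of the result. Their privacy theorem asserts $\mu$-Gaussian differential privacy with $\mu=\Delta_f/(\sigma\sqrt{2C_0})$ whenever every data column has squared norm at least $n^2C_0$. We do not prove this statement as printed, because it is false: we give counterexamples at every noise level. We prove the same formula when the lower bound holds for every unit linear combination of the columns. The proof consists of one rotation and one trace inequality, and the constant is optimal. Appending $p$ public rows gives the formula with no lower bound on the data. The accompanying theorems on unbiasedness of the penalized likelihood are correct, and we include a short proof of them in full generality.

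## 1 Introduction

The graphical lasso uses a dataset only through its covariance matrix. A data holder can therefore support graph structure learning by publishing a private version of that matrix. Guo et al. [1] obtain one by perturbing the data:

$$
f(X)=\tfrac1nX^\top X,\qquad \mathcal M(X)=f(X+E),\qquad E_{lk}\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2).
$$

Let $\Delta_f$ be the sensitivity of $f$. Their Theorem 1 asserts that $\mathcal M$ satisfies Gaussian differential privacy (GDP) with parameter

$$
\mu_0=\frac{\Delta_f}{\sigma\sqrt{2C_0}} \tag{1}
$$

under the column condition

$$
\|Xe_k\|^2\ge n^2C_0>0\qquad\text{for }k=1,\dots,p. \tag{C}
$$

Condition (C) allows two columns to be equal. Their difference is then pure noise, and the other records do nothing to conceal a change in one entry. We show that this defeats the claimed bound. The bound becomes true under the spectral condition

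$$
\|Xv\|^2\ge n^2C_0>0\qquad\text{for every unit vector }v\in\mathbb R^p. \tag{S}
$$

This paper makes three contributions, which Table 1 summarizes. First, we prove (1) under (S). The proof needs no expansion of $f(X+E)$, no splitting of the mechanism, and no separate treatment of diagonal entries. Second, we find the true privacy parameter under (C) up to a factor $\sqrt{1-1/p}$, which refutes the printed theorem. Third, we show that the rotation step of our proof is lossless: with the best rotation, it establishes (1) on every domain where (1) is valid for all $\sigma$.

**Table 1.** Status of formula (1).

| Condition on the data | Mechanism | $\mu_0$-GDP? | Result |
|---|---|---|---|
| (C), as in [1] | $\mathcal M$ | False in general for $p\ge2$ | Theorem 2 |
| (S) | $\mathcal M$ | True, with optimal constant | Theorems 1 and 3 |
| (C), or no lower bound | $\mathcal M$ with $p$ public rows appended | True | Corollary 1 |

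## 2 Related Work

**The original argument.** The proof in [1] separates the terms linear in $E$ from the quadratic term and studies the linear part entry by entry. It has three gaps. Adding $E^\top E/n$ is treated as post-processing, although it reuses the secret noise. The two Gaussian laws being compared are given the same variance, although the variance depends on the dataset. Finally, bounds for single entries do not control the joint law of the matrix.

**Privacy of noisy Gram matrices.** Ding et al. [3] study $X+E$ after a uniformly random rotation, which carries the same information as $\mathcal M(X)$. They obtain $(\varepsilon,\delta)$ bounds from densities integrated over the orthogonal group. Pierquin et al. [4] bound Rényi divergences between these noncentral Wishart laws through Fisher information, in terms of an upper bound on $\|X\|_F$. They point out the classical rotation invariance that we also use. They also show that taking the Gram matrix gives no worst-case gain on unrestricted inputs. Our counterexample has bounded entries and satisfies (C).

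**Spectral conditions in private data release.** Blocki et al. [5] and Sheffet [6] use a lower bound on the least singular value to prove privacy of Gaussian random projections. We take from [6] the device of enforcing such a bound by appending a multiple of the identity. That paper also notes, for its own mechanism, that the data may be replaced by the square root of their Gram matrix.

**Matrix analysis and bias correction.** The square-root inequality in our proof is the Frobenius case of an inequality of van Hemmen and Ando [7], and we derive it where it is used. The distance between matrices modulo rotation is the Procrustes, or Bures–Wasserstein, distance [8]. Subtracting the noise covariance before estimating a graphical model appears in [9, 10]. None of these tools is new. Our contribution is to use them to determine when (1) holds.

## 3 Preliminaries

Vectors carry the Euclidean norm. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. The standard normal distribution function is $\Phi$.

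### 3.1 Sparse Graph Estimation

Given $S=f(X)$ and $\lambda\ge0$, the graphical lasso [11] maximizes

$$
J(\Theta;S)=\log\det\Theta-\operatorname{Tr}(S\Theta)-\lambda\|\Theta\|_1
$$

over positive definite $\Theta$. The nonzero off-diagonal entries of the maximizer are the estimated edges.

### 3.2 Gaussian Differential Privacy

**Definition 1 ([2]).** Let $T(P,P')(\alpha)$ be the infimum of the type II error over tests of $P$ against $P'$ with type I error at most $\alpha$. Put

$$
G_\mu(\alpha)=T\big(\mathcal N(0,1),\mathcal N(\mu,1)\big)(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big).
$$

A mechanism $\mathcal M$ is *$\mu$-GDP* if $T(\mathcal M(X),\mathcal M(X'))\ge G_\mu$ for all neighbors $X,X'$.

We use three standard facts from [2].

- **(F1)** Applying a fixed measurable map to both distributions cannot decrease $T$. Indeed, a test on the image is also a test on the original observation.
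- **(F2)** For fixed matrices $Y,Y'$, we have $T(Y+E,Y'+E)=G_{\|Y-Y'\|_F/\sigma}$. Indeed, the Neyman–Pearson test thresholds the projection onto $Y'-Y$.
- **(F3)** For $\mu>0$, a mechanism is $\mu$-GDP if and only if it is $(\varepsilon,\delta_\mu(\varepsilon))$-differentially private for every $\varepsilon\ge0$, where

$$
\delta_\mu(\varepsilon)=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\,\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big).
$$

## 4 Threat Model and Privacy Assumptions

**Datasets.** The data lie in a public domain $\mathcal D\subseteq[-B,B]^{n\times p}$. Two members of $\mathcal D$ are neighbors if they differ in one entry. The entry bound and the neighbor relation are those of [1]. Without an entry bound, the global sensitivity is infinite and (1) says nothing. Whenever we assume (C) or (S), the constant $C_0$ is fixed in advance and the condition holds throughout $\mathcal D$.

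**Sensitivity.** The matrix norm in $\Delta_f$ is not specified in [1]. Our positive results use

$$
\Delta_f=\sup_{X,X'\in\mathcal D\text{ neighbors}}\|f(X)-f(X')\|_2 .
$$

They remain true for any larger value, such as the Frobenius sensitivity or a supremum over the whole cube. Our counterexample allows any norm and allows the supremum to run over the whole cube.

**The adversary.** The adversary knows $\sigma$ and both candidate datasets, and observes only $\tilde S=\mathcal M(X)$. This is the release to which Theorem 1 of [1] refers. If $X+E$ is also published, as envisaged elsewhere in [1], then (F2) shows that changing an entry by $2B$ costs exactly $2B/\sigma$, even under (S).

## 5 Methodology

We begin with the corrected privacy theorem. We then show why a correction is necessary and that the corrected bound is sharp. Estimation comes last.

### 5.1 Privacy of the Gaussian Mechanism

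**Theorem 1 (Corrected privacy theorem).** *If (S) holds on $\mathcal D$, then for every $\sigma>0$ the mechanism $\mathcal M$ is $\mu_0$-GDP, where $\mu_0=\Delta_f/(\sigma\sqrt{2C_0})$. When $\mu_0>0$, it is therefore $(\varepsilon,\delta_{\mu_0}(\varepsilon))$-differentially private for every $\varepsilon\ge0$.*

Appendix A.1 contains the proof. Rotating a dataset does not change the law of the output, so we rotate one neighbor towards the other before comparing them. The proof also applies when neighbors differ in a whole row, with $\Delta_f$ defined accordingly. For $p=1$, conditions (C) and (S) coincide, and Theorem 1 is the statement in [1].

A publisher who cannot assume (S) can enforce it.

**Corollary 1 (Padding).** *Let $\mathcal D$ and $C_0>0$ be arbitrary. Define*

$$
X^+=\begin{pmatrix}X\\ n\sqrt{C_0}\,I_p\end{pmatrix},\qquad
\mathcal M^+(X)=\tfrac1n(X^++E^+)^\top(X^++E^+),
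$$

*where $E^+$ has independent $\mathcal N(0,\sigma^2)$ entries. Then $\mathcal M^+$ is $\mu_0$-GDP.*

### 5.2 Limits of the Column Condition

**Theorem 2 (The printed theorem is false).** *Let $p\ge2$ and $0<C_0\le B^2/n$. Let $\mathcal D$ consist of all matrices in $[-B,B]^{n\times p}$ that satisfy (C). For every $\sigma>0$, the least GDP parameter $\mu_*$ of $\mathcal M$ satisfies*

$$
\frac{2B}{\sigma}\sqrt{1-\frac1p}\;\le\;\mu_*\;\le\;\frac{2B}{\sigma}. \tag{2}
$$

*In particular, $\mu_0<\mu_*$ for every $\sigma>0$ in each of the following cases:*

- *(a) $\Delta_f$ is measured in the Frobenius, spectral or largest-entry norm, and $n^2C_0>pB^2$;*
- *(b) $\Delta_f$ is measured in any fixed norm on $p\times p$ matrices, $C_0=B^2/n$, and $n$ is sufficiently large.*

See Appendix A.2. For example, take $B=1$, $p=2$, $n=100$ and $C_0=1/100$. With the norms in (a), formula (1) promises a parameter of at most $0.2/\sigma$. The true parameter is at least $\sqrt2/\sigma$.

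The next theorem identifies the domains on which the formula does hold. With $O(n)$ the orthogonal group, define

$$
d(X,X')=\min_{Q\in O(n)}\|X-QX'\|_F,\qquad \Delta_*=\sup_{X,X'\in\mathcal D\text{ neighbors}}d(X,X').
$$

**Theorem 3 (Sharpness).**

- *(a) For any $\mathcal D$ and $L\ge0$, the mechanism $\mathcal M$ is $(L/\sigma)$-GDP for all $\sigma>0$ if and only if $\Delta_*\le L$.*
- *(b) Theorem 1 becomes false if $\mu_0$ is multiplied by any absolute constant smaller than $1$.*

See Appendix A.3. By (a), formula (1) is valid at all noise levels exactly when $\Delta_*\le\Delta_f/\sqrt{2C_0}$.

### 5.3 Sparse Graph Estimation from the Private Release

The following statement contains Theorems 3 and 5 of [1], which treat continuous and discrete Gaussian noise respectively. It is the standard bias correction of [9, 10].

**Theorem 4 (Unbiased objective).** *Let $E$ have independent entries of mean zero and variance $\tau$, and let $\tilde S=f(X+E)$. For every fixed $X$ and $\Theta\succ0$,*

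$$
\mathbb E\,J(\Theta;\tilde S-\tau I)=J(\Theta;S).
$$

*The same identity holds for $\tilde S=\mathcal M^+(X)$ with $\tau=nC_0+(1+p/n)\sigma^2$.*

See Appendix A.4. The identity concerns objectives, and it does not give the equality of maximizers asserted in Corollary 1 of [1]. Already for $p=1$ and $s+\lambda>0$, the maximizer of $J(\cdot\,;s)$ is $1/(s+\lambda)$, which changes whenever $s$ does.

## 6 Privacy–Utility Trade-off

Although (C) does not give the privacy bound (1) for $\mathcal M$, it does limit the cost of padding.

**Proposition 1.** *If $X$ satisfies (C) and $p\le n$, then $\operatorname{Var}\mathcal M^+(X)_{ij}\le2\operatorname{Var}\mathcal M(X)_{ij}$ for all $i,j$.*

See Appendix A.5. Thus, for $p\le n$ and under the hypothesis of [1], the padded mechanism delivers both the advertised privacy parameter and an unbiased objective. The variance of each released entry at most doubles.

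## 7 Conclusion

The formula $\Delta_f/(\sigma\sqrt{2C_0})$ fails when only the column norms are bounded below. With a bound in every direction, it follows from rotation invariance and a trace inequality, and its constant is sharp. Public padding supplies that bound for any dataset. Our privacy argument needs rotation-invariant noise, so it makes no claim about the discrete Gaussian privacy theorem of [1].

## A Mathematical Proofs

### A.1 Proof of Theorem 1 and Corollary 1

Let $X,X'$ be neighbors. For any $Q\in O(n)$ we have $f(QX'+E)=f(X'+Q^\top E)$, and $Q^\top E$ has the law of $E$. So $f(QX'+E)$ has the law of $\mathcal M(X')$. By (F1) and (F2),

$$
T(\mathcal M(X),\mathcal M(X'))\ \ge\ T(X+E,\,QX'+E)\ =\ G_{\|X-QX'\|_F/\sigma}. \tag{3}
$$

To choose $Q$, put $R=(X^\top X)^{1/2}$, $R'=(X'^\top X')^{1/2}$ and $D=R-R'$. By (S), $R,R'\succeq n\sqrt{C_0}\,I$. The matrices $U=XR^{-1}$ and $U'=X'R'^{-1}$ have orthonormal columns, so some $Q\in O(n)$ satisfies $QU'=U$. For this $Q$ we have $\|X-QX'\|_F=\|UD\|_F=\|D\|_F$.

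Since $RD+DR'=R^2-R'^2=n(f(X)-f(X'))$, the Cauchy–Schwarz inequality gives

$$
2n\sqrt{C_0}\,\|D\|_F^2\ \le\ \operatorname{Tr}\big(D(R+R')D\big)\ =\ \operatorname{Tr}\big(D(R^2-R'^2)\big)\ \le\ n\,\|D\|_F\,\|f(X)-f(X')\|_F .
$$

Only one row changes, so $f(X)-f(X')$ has rank at most two, and its Frobenius norm is at most $\sqrt2\,\Delta_f$. Hence $\|D\|_F\le\Delta_f/\sqrt{2C_0}$. As $G_\mu$ decreases in $\mu$, (3) shows that $\mathcal M$ is $\mu_0$-GDP. Fact (F3) gives the $(\varepsilon,\delta)$ statement. ∎

For the corollary, $(X^+)^\top X^+=X^\top X+n^2C_0I$. The padded matrices therefore satisfy (S), and the differences of their Gram matrices are unchanged. The proof above applies to them with $O(n+p)$ in place of $O(n)$ and the same normalization $1/n$. ∎

### A.2 Proof of Theorem 2

The lower bounds here and in Appendix A.3 use two observations.

**Lemma 1.**

- *(i) If $T(P,P')\ge G_\mu$ and an event $A$ satisfies $P(A)\le\Phi(a)$ and $P'(A)\ge\Phi(b)$, then $\mu\ge b-a$.*
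- *(ii) If $Z\sim\mathcal N(0,I_k)$ and $\eta>0$, then $\Pr[\|Z\|\ge s]\le\Phi(\eta-s)$ for all sufficiently large $s$.*

*Proof.* (i) The test that rejects on $A$ gives $\Phi(-b)\ge1-P'(A)\ge G_\mu(\Phi(a))=\Phi(-a-\mu)$.

(ii) Up to positive constants, the densities of $\|Z\|$ and $\mathcal N(\eta,1)$ at $r>0$ are $r^{k-1}e^{-r^2/2}$ and $e^{\eta r}e^{-r^2/2}$. The first density is eventually below the second. Integrate over $[s,\infty)$. ∎

**Proof of (2).** The upper bound is (3) with $Q=I$, since (3) does not use (S).

For the lower bound, take $z\in\{\pm1\}^n$ with $z_1=1$. Let $\mathbf 1\in\mathbb R^p$ be the all-ones vector, and let $X=Bz\mathbf 1^\top$. Obtain $X'$ by changing the $(1,1)$ entry to $-B$. Every column of either matrix has squared norm $nB^2$, so $X$ and $X'$ are neighbors in $\mathcal D$. Set

$$
v=\frac{e_1-\mathbf 1/p}{\sqrt{1-1/p}},\qquad m=\frac{2B}{\sigma}\sqrt{1-\frac1p}.
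$$

Then $\|v\|=1$, $Xv=0$ and $X'v=-\sigma m\,e_1$. The adversary can compute

$$
W=\sigma^{-1}\sqrt{n\,v^\top\tilde Sv}.
$$

With $Z=Ev/\sigma\sim\mathcal N(0,I_n)$, this statistic equals $\|Z\|$ under $X$. Under $X'$ it equals $\|Z-me_1\|$, which is at least $m-Z_1$. For any $\eta>0$ and large $s$, Lemma 1(ii) and this bound give

$$
\Pr\nolimits_X[W\ge s]\le\Phi(\eta-s),\qquad \Pr\nolimits_{X'}[W\ge s]\ge\Phi(m-s).
$$

By Lemma 1(i), $\mu_*\ge m-\eta$. Letting $\eta\to0$ proves (2).

**Case (a).** Suppose one entry of a matrix in the cube changes from $a$ to $b$. Put $u=|a-b|/B$ and $w=|a+b|/B$. Then $u+w\le2$, so $uw\le1$ and $u^2w^2\le uw\le4-u^2$. In the Gram matrix, one diagonal entry changes by $B^2uw$ in absolute value, and $2(p-1)$ other entries change by at most $B^2u$ each. The squared Frobenius norm of the change is thus at most

$$
B^4\big(u^2w^2+2(p-1)u^2\big)\le B^4\big(4+(2p-3)u^2\big)\le8(p-1)B^4 .
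$$

The other two norms are no larger, so $\Delta_f\le\sqrt{8(p-1)}\,B^2/n$. Therefore

$$
\mu_0\le m\sqrt{\frac{pB^2}{n^2C_0}}<m\le\mu_* .
$$

**Case (b).** For any norm, $\Delta_f\le K/n$ with $K=2\max_{x\in[-B,B]^p}\|xx^\top\|$. Hence $\sigma\mu_0\le K/(B\sqrt{2n})$, which tends to zero, whereas $\sigma\mu_*\ge\sqrt2B$. ∎

The argument for (b) also covers the sensitivity $2(\max X-\min X)^2/n\le 8B^2/n$ used in the experiments of [1].

**Remark 1 (The failure is not confined to rare events).** Take $p=2$, $B=1$, $C_0=1/n$ and $\sigma=n^{-1/3}$. Then $\mu_0=O(n^{-1/6})$, so (1) would make $X$ and $X'$ asymptotically indistinguishable. However, $W^2$ has mean $n$ and variance $2n$ under $X$. Under $X'$ it has mean $n+2n^{2/3}$ and variance $2n+8n^{2/3}$. By Chebyshev's inequality, thresholding $W^2$ at $n+n^{2/3}$ identifies the dataset with both error probabilities at most $10n^{-1/3}$.

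**Remark 2 (Centering does not help).** For even $n$, choose $z$ with sum zero, so that $X$ is centered. Centering $X'$ before adding noise multiplies $\|X'v\|$ by $\sqrt{1-1/n}$ and leaves all squared column norms at least $B^2(n-4/n)$. The sensitivity of the centered covariance is still $O(1/n)$. With $n^2C_0=B^2(n-4/n)$, the same test therefore refutes (1) for large $n$.

### A.3 Proof of Theorem 3

**(a)** Sufficiency is (3) with the minimizing $Q$. For necessity, fix neighbors with $\rho=d(X,X')>0$. Let $h(Y)=d(Y,X)$ be the distance from $Y$ to the set $\{QX:Q\in O(n)\}$. This function is 1-Lipschitz, with $h(X)=0$ and $h(X')=\rho$. Maximizing $\operatorname{Tr}(QXY^\top)$ by the singular value decomposition gives

$$
h(Y)^2=\operatorname{Tr}(Y^\top Y)+\operatorname{Tr}(X^\top X)-2\operatorname{Tr}\big[(XY^\top YX^\top)^{1/2}\big].
$$

So $h(Y)$ is a continuous function of $f(Y)$, and the adversary can evaluate it at the noisy data.

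Consider the test that rejects $X$ when $h>\rho/2$. Under either dataset, an error forces $\|E\|_F\ge\rho/2$. Put $s=\rho/(2\sigma)$. By Lemma 1(ii) with $k=np$ and $\eta=1$, both error probabilities are at most $\Phi(1-s)$ when $\sigma$ is small. Lemma 1(i) with $a=1-s$ and $b=s-1$ gives $L/\sigma\ge2s-2$, that is, $L\ge\rho-2\sigma$. Let $\sigma\to0$ and take the supremum over neighbors.

**(b)** Let $n\ge3$ be odd. Choose $X\in\{\pm1\}^{n\times2}$ whose columns have inner product $1$. Flip one entry in a row where the columns agree, obtaining $X'$ with inner product $-1$. The two Gram matrices share the eigenvectors $v_\pm=(1,\pm1)^\top/\sqrt2$, with the eigenvalues $n+1$ and $n-1$ interchanged.

On $\mathcal D=\{X,X'\}$, condition (S) holds with $n^2C_0=n-1$, and $\Delta_f=2/n$. Thus $\sigma\mu_0=\sqrt{2/(n-1)}$. On the other hand, every $Q\in O(n)$ satisfies

$$
\|X-QX'\|_F^2=\sum_\pm\|Xv_\pm-QX'v_\pm\|^2\ge2\big(\sqrt{n+1}-\sqrt{n-1}\big)^2\ge\frac2n .
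$$

Hence $\Delta_*\ge\sqrt{1-1/n}\;\sigma\mu_0$. Apply (a) and let $n$ grow. ∎

### A.4 Proof of Theorem 4

Since $\mathbb E[E]=0$ and $\mathbb E[E^\top E]=n\tau I$, we have $\mathbb E[\tilde S-\tau I]=S$. The function $J(\Theta;\cdot)$ is affine, so it commutes with expectation. For the padded mechanism, the same computation gives $\mathbb E\,\mathcal M^+(X)=S+nC_0I+(1+p/n)\sigma^2I$. ∎

### A.5 Proof of Proposition 1

Let $Y$ be a fixed $N\times p$ matrix with columns $y_i$, and let $E$ be $N\times p$ with independent $\mathcal N(0,\sigma^2)$ entries. Summing variances over the independent rows gives

$$
\operatorname{Var}\big[(Y+E)^\top(Y+E)\big]_{ij}=(1+\mathbf 1_{\{i=j\}})\Big(\sigma^2\big(\|y_i\|^2+\|y_j\|^2\big)+N\sigma^4\Big).
$$

Padding adds $n^2C_0$ to each squared column norm, which at most doubles it by (C). It also changes $N$ from $n$ to $n+p\le2n$. Both mechanisms use the normalization $1/n$, so each variance at most doubles. ∎
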